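\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}

\DeclareMathOperator{\cocl}{\overline{co}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbB}{\mathbb{B}}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Time-varying Projected Dynamical Systems on Irregular Domains\\
Have Carath\'eodory Solutions Almost Surely, but Not Always}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
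Projected dynamical systems on irregular domains, such as the feasible sets of power grids with saturating regulators, are usually studied through their Krasovskii regularization. We ask when the original equation can be solved. Our main result concerns forward Lipschitz domains that are semialgebraic at each instant, with otherwise arbitrary time dependence, and vector fields that are only measurable in time. After an arbitrarily small random dither is added, the following holds with probability one. Carath\'eodory solutions exist from every initial condition, and they coincide with the Krasovskii solutions and with the limits of sampled-data implementations. The dither cannot be omitted. We prove a converse to Cornet's theorem: a Lipschitz domain admits Carath\'eodory solutions under every continuous dynamic controller if and only if it is Clarke regular. For a generator at its reactive power limit, existence already fails under a smooth controller with one internal state.
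\end{abstract}

\section{Introduction}
In feedback-based optimization, a controller drives a plant towards an optimal steady state while the plant itself enforces some of the constraints. The closed loop is modeled by a \emph{projected dynamical system}: the state moves with the admissible velocity that is closest to the commanded one. Curves that obey this rule almost everywhere are called \emph{Carath\'eodory solutions}. Their existence was proved by Henry for convex domains~\cite{henry} and by Cornet for Clarke regular domains~\cite{cornet}.

The feasible set of a power grid is not Clarke regular, and it moves with the loads. Hauswirth, Suboti\'c, Bolognani, Hug and D\"orfler~\cite{source} therefore extended the model to \emph{forward Lipschitz} domains and proved the existence of \emph{Krasovskii solutions}, which satisfy a convexified inclusion. Such solutions can violate the projection rule. For instance, they can rest at a point from which the rule requires them to move.

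The two notions agree on stationary Clarke regular sets~\cite{irregular}, and a related result holds for certain sector constraints~\cite{heemels}. On a self-similar set, Carath\'eodory solutions can fail to exist~\cite[Ex.~3.4]{irregular}. For domains that are definable jointly in space and time, there are existence results in terms of the limiting normal cone~\cite{georgiev,bivas,tame} and of the graphical closure of the projection~\cite{bivas}. These are again relaxations, and joint definability excludes general load profiles.

In this paper we ask whether the relaxation is needed. The answer is no for almost every vector field, and yes if all vector fields are to be covered.

Our first contribution is Theorem~\ref{thm:main}. In the setting of~\cite{source}, suppose that the domain is semialgebraic at each instant. After a small random signal is added to the vector field, almost surely \emph{every} Krasovskii solution is a Carath\'eodory solution. These solutions are also exactly the limits of sampled-data implementations, which parallels H\'ajek's description of Krasovskii solutions of differential equations~\cite{hajek}. We need no Clarke regularity, no constraint qualification, and no regularity of the domain in time beyond that in~\cite{source}. For smooth data the signal can be a polynomial.

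Our second contribution is Theorem~\ref{thm:converse}. Among Lipschitz domains, Clarke regularity is \emph{necessary} for existence under all continuous dynamic controllers. Moreover, every crease between two smooth regimes admits a smooth counterexample.

Several ideas are borrowed. The use of stratifications along curves follows~\cite{bdls,georgiev,bivas}, and Proposition~\ref{prop:limiting} below extends the limiting normal inclusion of~\cite{bivas} to non-definable motion. The dimension count in Lemma~\ref{lem:thin} is a dynamic version of the one behind generic optimality conditions~\cite{dil}. Estimating Brownian occupation times uniformly over curves is in the spirit of regularization by noise~\cite{davie}. The counterexamples implement Benardete's paradox of an infinite sequence of actors with no first one~\cite{benardete}.

Section~\ref{sec:prelim} describes the local structure of the domain along an arbitrary feasible curve. Section~\ref{sec:pds} states and proves the two theorems, and Section~\ref{sec:power} applies them to power systems. The probabilistic estimate is in the appendix.

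\section{Preliminaries \& Foundational Results}\label{sec:prelim}

We write $\bbB$ for the closed Euclidean unit ball, $P_Y(y)$ for the set of points of $Y$ nearest to $y$, and $|E|$ for the Lebesgue measure of $E\subset\bbR$. The fibers of $A\subset\bbR^n\times\bbR^m$ are $A(a):=\{x \,|\, (x,a)\in A\}$.

\subsection{Tangent and normal cones}

Let $Y$ be locally closed at $y\in Y$, and let $T_yY$ be its Bouligand tangent cone. We use three normal cones~\cite[Ch.~6]{rw},
\[
N^P_Y(y)\subset \hat N_Y(y)\subset N_Y(y).
\]
A vector $\nu$ is a \emph{proximal} normal if $y\in P_Y(y+\tau\nu)$ for some, and then every smaller, $\tau>0$. Equivalently, there is $\kappa$ with $\langle\nu,y'-y\rangle\le\kappa\|y'-y\|^2$ for all $y'\in Y$. The \emph{regular} cone $\hat N_Y(y)$ is the polar of $T_yY$. The \emph{limiting} cone $N_Y(y)$ consists of the limits of proximal (equivalently, regular) normals at points converging to $y$. The set is \emph{Clarke regular} at $y$ if $N_Y(y)=\hat N_Y(y)$. Since $T_yY$ is a closed cone,
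\begin{equation}\label{eq:cone}
\begin{aligned}
0\in P_{T_yY}(\nu)&\iff\nu\in\hat N_Y(y),\\
v\in P_{T_yY}(\nu)&\implies\|v\|^2=\langle\nu,v\rangle .
\end{aligned}
\end{equation}

A \emph{domain} is a non-empty map $\calX:\bbR\rightrightarrows\bbR^n$ with closed graph. It is \emph{forward Lipschitz} if, for some $L$,
\begin{equation}\label{eq:fl}
\calX(s)\subset\calX(t)+L(t-s)\bbB\qquad\text{for all } s\le t .
\end{equation}
As the graph is closed, this is equivalent to the local condition in~\cite{source}. The \emph{temporal tangent cone} $T^t_x\calX$ of~\cite{source} is the set of limits of $(x_k-x)/\delta_k$ with $\delta_k\to0^+$ and $x_k\in\calX(t+\delta_k)$. A \emph{feasible curve} is an absolutely continuous map $x$ on a compact interval with $x(t)\in\calX(t)$ for all $t$.

\subsection{Tame domains}

\emph{Definable} refers to a fixed o-minimal structure on the real field. Examples are the semialgebraic sets, and the globally subanalytic sets, whose descriptions may also use analytic functions on compact boxes. We need the following standard facts~\cite{vdd,vdm}.

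\begin{itemize}
\item[(F1)] For every $r$, a definable set is a finite union of $C^r$ cells. A cell of dimension $m$ is a $C^r$ submanifold that a coordinate projection maps homeomorphically onto an open subset of $\bbR^m$. Each remaining coordinate is a $C^r$ function of the coordinates preceding it.
\item[(F2)] If $A\ne\emptyset$ is definable, then $\dim(\cl A\setminus A)<\dim A$. The set $W$ over which the fibers of $A$ have dimension $e$ is definable, and $\dim W+e\le\dim A$. The critical values of a definable $C^1$ map into $\bbR^m$ form a set of dimension less than $m$.
\item[(F3)] If $A\subset\bbR^n\times\bbR^m$ is definable, then $(\cl A)(a)=\cl(A(a))$ for all $a$ outside a set of dimension less than $m$.
\item[(F4)] Finitely many definable sets admit a compatible definable Whitney stratification.
\end{itemize}

\begin{definition}[Tame domain]\label{def:tame}
A domain $\calX$ is \emph{tame} if there are countably many definable sets $S_j\subset\bbR^n\times\bbR^{m_j}$ and maps $w_j:\bbR\to\bbR^{m_j}$ of locally bounded variation such that, for almost every $t$, one has $\calX(t)=S_j(w_j(t))$ for some $j$.
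\end{definition}

The signals $w_j$ need not be definable. The basic example is $\calX(t)=S(w(t))$ with a load profile $w$. In the semialgebraic case no parametrization has to be supplied.

\begin{prop}\label{prop:semialg}
If $\calX$ is a forward Lipschitz domain and $\calX(t)$ is semialgebraic for almost every $t$, then $\calX$ is tame.
\end{prop}

\begin{proof}
Enumerate $\bbQ^n$ as $y_1,y_2,\dots$ and put $d_i(t):=\dist(y_i,\calX(t))$. By~\eqref{eq:fl}, $d_i(t)-Lt$ is non-increasing, so $d_i$ has locally bounded variation.

Fix $t$ with $\calX(t)$ semialgebraic, and let $\mathbb F$ be the field generated by the numbers $d_i(t)$. The function $\rho:=\dist(\cdot,\calX(t))$ is semialgebraic, so $Q(y,\rho(y))\equiv0$ for some polynomial $Q\neq0$. The equations $Q(y_i,d_i(t))=0$ form a linear system over $\mathbb F$ in the finitely many coefficients of $Q$. This system has a non-zero real solution, hence a non-zero solution over $\mathbb F$. As $\rho$ is continuous, we may thus assume that $Q$ has coefficients in $\mathbb F$.

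Take a cylindrical decomposition over $\mathbb F$ adapted to $\{Q=0\}$. Above each open cell of $\bbR^n$, this zero set consists of finitely many disjoint continuous graphs, and $\rho$ coincides with one of them. The graph of $\rho$ is the closure of the union of these pieces. Therefore $\calX(t)=\{\rho=0\}$ is defined by a formula with parameters in $\mathbb F$. In other words, $\calX(t)=S(d_1(t),\dots,d_m(t))$ for some $m$ and some semialgebraic $S$ defined over $\bbQ$. There are only countably many such $S$.
\end{proof}

\subsection{Structure along a feasible curve}

For the rest of this section, $\calX$ is tame and forward Lipschitz. Let $\calD$ be the family of sets defined by first-order formulas in $+$, $\cdot$, $<$ and the $S_j$, without further real parameters. This family is countable, and the cells in (F1) can be taken in $\calD$ when the set is in $\calD$.

A point is \emph{generic in} $M\in\calD$ if it lies in $M$ and in no member of $\calD$ of smaller dimension. A \emph{chart} is a triple $(A,a,M)$ in which
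\begin{itemize}
\item $A\in\calD$ is a subset of $\bbR^n\times\bbR^m$ with closed fibers,
\item $a:\bbR\to\bbR^m$ consists of $m\ge0$ components of one $w_j$,
\item $M\in\calD$ is a $C^{n+3}$ cell contained in $A$.
\end{itemize}
There are countably many charts. Given a chart and a feasible curve $x$, we write
\[
p(s):=(x(s),a(s)),\quad E:=\{s \,|\, \calX(s)=A(a(s))\}.
\]
The set $E$ is Borel, because two closed sets are equal if they have the same distance from each rational point.

\begin{definition}[Good time]
A time $t$ is \emph{good} for $x$ if, for some chart,
\begin{itemize}
\item $t$ lies in $E$ and is a density point of $E$,
\item $a(t)$ is generic in $\bbR^m$ and $p(t)$ is generic in $M$,
\item $\dot p(t)$ exists and lies in $T_{p(t)}M$,
\item the variation of $s\mapsto a(s)-s\dot a(t)$ on $[t,t+\delta]$ is $o(\delta)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:good}
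Almost every time is good for $x$.
\end{lemma}

\begin{proof}
Let $\calX(t)=S_j(w_j(t))$. The point $w_j(t)$ is generic in some cell $W\in\calD$. Parametrize $W$ by $m=\dim W$ of its coordinates. Let $a$ be the corresponding components of $w_j$, and let $A$ be the family of closures of the fibers of $S_j$ over $W$. Then $t\in E$ and $a(t)$ is generic in $\bbR^m$. By (F1), $p(t)$ is generic in some cell $M\subset A$.

For a fixed chart, the remaining conditions fail only on a null subset of $\{t\in E \,|\, p(t)\in M\}$. For density, differentiability and variation, this follows from Lebesgue's theorems. Tangency holds whenever $\dot p(t)$ exists and $t$ is not isolated in $\{s \,|\, p(s)\in M\}$. Now take the union over all charts.
\end{proof}

In the next four statements, $t$ is a good time with chart $(A,a,M)$, and $p:=p(t)$. We first show that, to first order, the whole domain near $x(t)$ is carried along with the curve.

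\begin{lemma}\label{lem:transport}
There is $C>0$ such that, for each $(v,b)\in T_pM$ and $\eta>0$,
\[
\dist(y+\tau v,A(a''))\le\eta|\tau|+C\|a''-a'-\tau b\|
\]
whenever $(y,a')\in A$ is close enough to $p$, $a''$ is close enough to $a(t)$, and $|\tau|$ is small enough.
\end{lemma}

\begin{proof}
By (F2), (F3) and genericity of $a(t)$, the set $A$ is locally closed at $p$, and $T_pM$ projects onto $\bbR^m$.

Consider the points of $M$ at which some limit of regular normals to $A$ is not orthogonal to $M$. They form a member of $\calD$. Take a Whitney stratification compatible with $A$ and $M$. Regular normals are orthogonal to their strata, so Whitney's condition (a) shows that this set misses every stratum that is open in $M$. Its dimension is therefore less than $\dim M$. Since $p$ is generic, $N_A(p)\perp T_pM$.

This has two consequences. First, the Clarke tangent cone is the polar of the limiting normal cone~\cite[Thm.~6.28]{rw}, so it contains $\pm(v,b)$. This means that there is $(\tilde y,\tilde a)\in A$ within $o(|\tau|)$ of $(y+\tau v,a'+\tau b)$, as $(y,a')\to p$ in $A$ and $\tau\to0$. Second, $(0,\lambda)\in N_A(p)$ implies $\lambda=0$. By Mordukhovich's criterion~\cite[Thm.~9.40]{rw}, there is then $C$ such that $\dist(\tilde y,A(a''))\le C\|a''-\tilde a\|$ for $(\tilde y,\tilde a)\in A$ near $p$ and $a''$ near $a(t)$. The two estimates give the claim.
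\end{proof}

\begin{prop}\label{prop:cone}
One has $T^t_{x(t)}\calX=\dot x(t)+T_{x(t)}\calX(t)$. Consequently, $\dot x(t)$ is a point of $T^t_{x(t)}\calX$ nearest to $u\in\bbR^n$ if and only if $u-\dot x(t)\in\hat N_{\calX(t)}(x(t))$.
\end{prop}

\begin{proof}
In the definition of either cone we may increase $\delta_k$ by $o(\delta_k)$ so that $t+\delta_k\in E$. For the temporal cone, this requires moving $x_k$ by $o(\delta_k)$, which~\eqref{eq:fl} allows. Apply Lemma~\ref{lem:transport} with $(v,b)=\dot p(t)$. If $x_k\in\calX(t+\delta_k)$, it gives $\dist(x_k-\delta_kv,\calX(t))=o(\delta_k)$. If $x_k\in\calX(t)$, it gives $\dist(x_k+\delta_kv,\calX(t+\delta_k))=o(\delta_k)$. These are the two inclusions. The last statement follows from~\eqref{eq:cone}.
\end{proof}

If $u-\dot x(t)$ is not even a limiting normal, then every nearby point can follow $u$ better than the curve does.

\begin{lemma}\label{lem:shortcut}
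Let $\nu:=u-\dot x(t)\notin N_{\calX(t)}(x(t))$. There are $c\in(0,\|\nu\|)$ and $r>0$ such that
\begin{multline*}
\dist(y+\tau u,\calX(s+\tau))\le(\|\nu\|-c)\tau\\
+C\|a(s+\tau)-a(s)-\tau\dot a(t)\|
\end{multline*}
whenever $\tau\ge0$, both $s$ and $s+\tau$ lie in $E\cap[t,t+r]$, and $y\in\calX(s)$ satisfies $\|y-x(t)\|\le r$.
\end{lemma}

\begin{proof}
Apply (F3) to $\Gamma:=\{(y,a',\nu') \,|\, \nu'\in N^P_{A(a')}(y)\}$, with $a'$ as the parameter. Since $a(t)$ is generic, $(p,\nu)\notin\cl\Gamma$. Hence there is $c_0>0$ such that $\|\nu'-\nu\|\ge2c_0$ for all $(y,a',\nu')\in\Gamma$ with $(y,a')$ near $p$. Taking $\nu'=0$ shows that $c_0<\|\nu\|$.

Let $\tau>0$ and $y'\in P_{\calX(s)}(y+\tau\nu/2)$. Comparison with $y$ gives $\|y'-y\|^2\le\tau\langle\nu,y'-y\rangle$, and in particular $\|y'-y\|\le\tau\|\nu\|$. The vector $\nu-2(y'-y)/\tau$ is a proximal normal at $y'$, so $\|y'-y\|\ge c_0\tau$ if $r$ is small. Therefore
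\[
\|y+\tau\nu-y'\|^2\le\tau^2\|\nu\|^2-\|y'-y\|^2\le\tau^2(\|\nu\|^2-c_0^2).
\]
Define $c$ by $\|\nu\|-2c=(\|\nu\|^2-c_0^2)^{1/2}$. Now apply Lemma~\ref{lem:transport} at $(y',a(s))$ with $(v,b)=\dot p(t)$, $a''=a(s+\tau)$ and $\eta=c$.
\end{proof}

Finally, the gap between limiting and proximal normals corresponds to a thin set of commanded velocities.

\begin{lemma}\label{lem:thin}
Each chart determines a definable family of sets $Z(q,b)\subset\bbR^n$, with $q\in\bbR^{n+m}$ and $b\in\bbR^m$, all of dimension less than $n$, such that
\[
u-\dot x(t)\in N_{\calX(t)}(x(t))\setminus N^P_{\calX(t)}(x(t))
\]
implies $u\in Z(p,\dot a(t))$.
\end{lemma}

\begin{proof}
For $q=(y,a')\in A$, put $\Delta(q):=N_{A(a')}(y)\setminus N^P_{A(a')}(y)$. For fixed $a'$, the graph of $N^P_{A(a')}$ lies in the union of the normal bundles of the cells of $A(a')$, so its dimension is at most $n$. Its closure is the graph of $N_{A(a')}$. By (F2), the graph of $\Delta$ has dimension less than $n+m$.

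Suppose that $\Delta(p)$ is non-empty and has dimension $e$. The set $\{q\in M \,|\, \dim\Delta(q)=e\}$ belongs to $\calD$ and contains $p$, so its dimension is $\dim M$. Thus $\dim M+e<n+m$. Define
\[
Z(q,b):=\{v \,|\, (v,b)\in T_qM\}+\Delta(q)
\]
if $q\in M$ and this set has dimension less than $n$, and $Z(q,b):=\emptyset$ otherwise. At $q=p$ the first summand has dimension $\dim M-m$, because $T_pM$ projects onto $\bbR^m$. So the first alternative applies.
\end{proof}

\section{Projected Dynamical Systems}\label{sec:pds}

For a vector field $f:\bbR^n\times\bbR\to\bbR^n$, let $\Pi_\calX f(x,t)$ be the set of points of $T^t_x\calX$ nearest to $f(x,t)$. It is empty for $x\notin\calX(t)$.

\begin{definition}[Solutions]
A feasible curve is a \emph{Carath\'eodory solution} for $f$ if $\dot x\in\Pi_\calX f(x,t)$ almost everywhere. It is a \emph{Krasovskii solution} if, almost everywhere,
\[
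\dot x\in\bigcap\nolimits_{\eta>0}\cocl\,\Pi_\calX f(x+\eta\bbB,t).
\]
\end{definition}

A digital controller applies an input $u^h$ over the intervals $I_k=[t_k,t_{k+1}]$ of a partition with mesh at most $h$, and the plant restores feasibility after each step. This gives Moreau's catching-up scheme~\cite{moreau},
\begin{equation}\label{eq:euler}
x_{k+1}\in P_{\calX(t_{k+1})}\Big(x_k+\int_{I_k}u^h\Big),\quad x_0\in\calX(t_0).
\end{equation}
Let $x^h$ be the piecewise affine interpolant of the iterates.

\begin{definition}[Realizable curve]
A curve is \emph{realizable} for $f$ if it is the uniform limit of a sequence of such interpolants with $h\to0$ and $\int\|u^h(t)-f(x^h(t),t)\|\,dt\to0$.
\end{definition}

\begin{thm}[Almost sure existence]\label{thm:main}
Assume that
\begin{itemize}
\item $\calX$ is a forward Lipschitz domain that is tame, for instance because $\calX(t)$ is semialgebraic for almost every $t$,
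\item $f$ is measurable in $t$ and uniformly Lipschitz in $x$, and $f(0,\cdot)$ is locally integrable.
\end{itemize}
Let $\xi:[0,\infty)\to\bbR^n$ be a random signal of one of two kinds.
\begin{itemize}
\item[(A)] $\xi_i(t)=\epsilon\tanh\beta_i(t)$, where $\epsilon>0$ is arbitrary and the $\beta_i$ are independent standard Brownian motions.
\item[(B)] $\xi$ is a polynomial of degree at most $n+1$ whose coefficients have a joint density. In this case, assume also that $f$ and the $w_j$ are $C^\infty$.
\end{itemize}
Then, with probability one, on every interval $[t_0,t_f]\subset[0,\infty)$ the following classes of curves coincide:
\begin{itemize}
\item[(i)] the Carath\'eodory solutions for $f+\xi$,
\item[(ii)] the Krasovskii solutions for $f+\xi$,
\item[(iii)] the realizable curves for $f+\xi$,
\item[(iv)] the feasible curves with $f(x,t)+\xi(t)-\dot x\in N^P_{\calX(t)}(x)$ almost everywhere.
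\end{itemize}
Every $x_0\in\calX(t_0)$ is the initial point of such a curve. Those that start in a given compact set form a compact set under uniform convergence.
\end{thm}

The exceptional null event does not depend on the initial time, the initial state or the solution. By concatenation, solutions exist on $[t_0,\infty)$. Uniqueness is not claimed.

For the converse we consider a stationary closed set $\calX\subset\bbR^n$. A \emph{controller with $m$ states} is a time-varying vector field $(f,g)$ on $\bbR^n\times\bbR^m$. Its projection onto $\calX\times\bbR^m$ reads
\begin{equation}\label{eq:loop}
\dot x\in P_{T_x\calX}\big(f(x,z,t)\big),\qquad\dot z=g(x,z,t).
\end{equation}

We call $\calX$ a \emph{Lipschitz domain} if, near each boundary point and in suitable orthonormal coordinates, it is the epigraph of a Lipschitz function. We say that $\calX$ has a \emph{crease} at $x_0$ if, near $x_0$, it is the union of two $C^\infty$ submanifolds $M_1,M_2$ with common boundary $\Sigma\ni x_0$ whose inward unit conormals $e_1,e_2$ are linearly independent. Tameness is not assumed in either case.

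\begin{thm}[Necessity of Clarke regularity]\label{thm:converse}\leavevmode
\begin{itemize}
\item[(a)] A Lipschitz domain $\calX$ is Clarke regular if and only if~\eqref{eq:loop} has a local Carath\'eodory solution from every initial condition under every continuous controller. More precisely, if $\calX$ is not Clarke regular at $x_0$, there is a bounded continuous controller with three states for which no Carath\'eodory solution starts from $(x_0,0)$ at time $0$.
\item[(b)] If a closed set $\calX$ has a crease at $x_0$, there is a compactly supported $C^\infty$ controller with one state for which no Carath\'eodory solution starts from $(x_0,0)$ at time $0$.
\end{itemize}
\end{thm}

\begin{example}
Tameness cannot be dropped from Theorem~\ref{thm:main}. Let $\calX=\{0,1,\frac12,\frac13,\dots\}$, $f=1$ and $|\xi|<1$. Every feasible curve is constant, but the projected velocity at $0$ is positive. So no Carath\'eodory solution starts at $0$.

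Nor can tameness be replaced by smoothness of finitely many regimes. Let $\psi\ge0$ be a $C^\infty$ function that vanishes exactly on a Cantor set of positive measure. Take
\[
\calX=\{x_2\le0\}\cup\{x_2\ge\psi(x_1)\},\qquad f=(1,1).
\]
For any small $\xi$, sliding along $x_2=0$ is a Krasovskii solution. It violates the projection rule whenever $\psi(x_1)=0$, since the tangent cone there is $\bbR^2$.
\end{example}

\begin{example}
Theorem~\ref{thm:converse}(a) does not extend to all closed sets. The set $\{x_2\le0\}\cup\{x_2=x_1^2\}$ is not Clarke regular at $0$. However, at each point of the half-plane it has the same tangent cone as the half-plane, and elsewhere it is a smooth curve. Local solutions therefore always exist.
\end{example}

\begin{remark}
In static semialgebraic optimization, a generic constant tilt removes degeneracy~\cite{dil}. Here a constant $\xi$ does not suffice. Let $k(t):=(\cos t,\sin t)$, and define the matrix $G(t)$ by $Gk=2\dot k$ and $G\dot k=-k$. For all $c\in\bbR^2$ and $s\in\bbR$, the curve $y=s\dot k-\langle c,\dot k\rangle k$ satisfies
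\[
\dot y=Gy+c,\qquad\langle y,\dot k\rangle\equiv s .
\]
Take a system from Theorem~\ref{thm:converse}(b). For each of its coordinates, append one copy of $\dot y=Gy$ and subtract $\langle y,\dot k\rangle$ from that component of the vector field. For \emph{every} constant perturbation of the enlarged field, suitable initial values of the copies cancel the perturbation of the original system, and no solution exists. The mechanism resembles Bourgain's compression of a family of curves into a surface~\cite{bourgain}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

The first step is deterministic.

\begin{prop}\label{prop:limiting}
Let $\calX$ and $f$ be as in Theorem~\ref{thm:main}. Every Krasovskii solution and every realizable curve for $f$ is feasible and satisfies
\begin{equation}\label{eq:limiting}
f(x(t),t)-\dot x(t)\in N_{\calX(t)}(x(t))\quad\text{for almost all }t .
\end{equation}
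\end{prop}

\begin{proof}
Put $u(t):=f(x(t),t)$ and $\tau_k:=|I_k|$. For a realizable curve, $u^h\to u$ in $L^1$. By~\eqref{eq:fl} and~\eqref{eq:euler},
\begin{equation}\label{eq:step}
\|x_{k+1}-x_k\|\le L\tau_k+2\int_{I_k}\|u^h\| .
\end{equation}
So $x$ is absolutely continuous with $\|\dot x\|\le L+2\|u\|$. It is feasible because the graph of $\calX$ is closed.

In either case, let $t<t_f$ be a good time and a Lebesgue point of $u$. Write $\bar u:=u(t)$, and suppose that $\nu:=\bar u-\dot x(t)$ is not a limiting normal. Take $c$ and $r$ from Lemma~\ref{lem:shortcut}.

\emph{Krasovskii solutions.} Apply the lemma with $s=t$ and let $\tau\to0^+$ with $t+\tau\in E$. For each $y\in\calX(t)$ near $x(t)$, this yields a vector of $T^t_y\calX$ within $\|\nu\|-c$ of $\bar u$. Hence
\[
\Pi_\calX f(y,t)\subset\bar u+\big(\|\nu\|-c+2\|f(y,t)-\bar u\|\big)\bbB .
\]
The Krasovskii regularization at $(x(t),t)$ thus lies in the ball $\bar u+(\|\nu\|-c)\bbB$, which does not contain $\dot x(t)$. Such times form a null set.

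\emph{Realizable curves.} Fix a small $\delta>0$. For $h$ small enough, we claim that every step $I_k\subset[t,t+\delta]$ satisfies
\begin{multline}\label{eq:onestep}
\dist(x_k+\tau_k\bar u,\calX(t_{k+1}))\le(\|\nu\|-c)\tau_k\\
+CV_k+(L+\|\bar u\|)\,|I_k\setminus E| ,
\end{multline}
where $V_k$ is the variation of $s\mapsto a(s)-s\dot a(t)$ on $I_k$.

If $I_k\cap E=\emptyset$, this follows from~\eqref{eq:fl}. Otherwise take $s\le s'$ in $I_k\cap E$. Pass from time $t_k$ to $s$ by~\eqref{eq:fl}, from $s$ to $s'$ by Lemma~\ref{lem:shortcut}, and from $s'$ to $t_{k+1}$ by~\eqref{eq:fl}. The lemma applies because $x_k$ is close to $x(t)$. This gives~\eqref{eq:onestep} with $\tau_k-(s'-s)$ in place of $|I_k\setminus E|$. Letting $s$ and $s'$ tend to the infimum and supremum of $I_k\cap E$ proves the claim.

By~\eqref{eq:euler}, the norm $\|x_k+\tau_k\bar u-x_{k+1}\|$ exceeds the left side of~\eqref{eq:onestep} by at most $2\int_{I_k}\|u^h-\bar u\|$. Sum over the steps, use the triangle inequality, and let $h\to0$. By the choice of $t$, the result is
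\[
\|x(t)+\delta\bar u-x(t+\delta)\|\le(\|\nu\|-c)\delta+o(\delta).
\]
The left side equals $\|\nu\|\delta+o(\delta)$, a contradiction.
\end{proof}

The second step is the only one that uses the dither. Its proof, which rests on Lemma~\ref{lem:thin}, is in the appendix.

\begin{prop}\label{prop:dither}
In both cases of Theorem~\ref{thm:main}, with probability one, every feasible curve on a subinterval of $[0,\infty)$ satisfies
\begin{equation}\label{eq:gap}
f(x,t)+\xi(t)-\dot x\notin N_{\calX(t)}(x)\setminus N^P_{\calX(t)}(x)
\end{equation}
almost everywhere.
\end{prop}

Fix a realization of $\xi$ for which this holds. Proposition~\ref{prop:limiting}, applied to $f+\xi$, shows that each of (ii) and (iii) implies (iv). Lemma~\ref{lem:good} and Proposition~\ref{prop:cone} show that (iv) implies (i), and (i) implies (ii) by definition.

To see that (iv) implies (iii), let $\nu:=f(x,\cdot)+\xi-\dot x$, extended by zero outside $[t_0,t_f]$. Put $\nu^h(s):=\nu(s)$ if $x(s)\in P_{\calX(s)}(x(s)+h\nu(s))$, and $\nu^h(s):=0$ at all other times. By (iv) and dominated convergence, $\nu^h\to\nu$ in $L^1$.

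Partition $[t_0,t_f]$ by the grid $\theta+h\bbZ$, and let $t^+$ be the first grid point after $t$. The average of $\int\|\nu^h(t^+)-\nu(t)\|\,dt$ over $\theta\in[0,h]$ is
\[
\frac1h\int_0^h\!\!\int\|\nu^h(t+s)-\nu(t)\|\,dt\,ds ,
\]
which tends to zero. Hence, for suitable $\theta=\theta(h)$, the inputs $u^h(t):=\dot x(t)+\nu^h(t^+)$ converge to $f(x,\cdot)+\xi$ in $L^1$. With these inputs, $x_k:=x(t_k)$ satisfies~\eqref{eq:euler} exactly. So $x$ is realizable.

For existence, run~\eqref{eq:euler} from $x_0$ with $u^h:=f(x_k,\cdot)+\xi$ on $I_k$. By~\eqref{eq:step} and Gr\"onwall's inequality, the interpolants are bounded and equicontinuous along a sequence $h\to0$. A subsequence converges to a realizable curve.

Similarly, the bound $\|\dot x\|\le L+2\|f(x,t)+\xi(t)\|$ shows that the realizable curves starting in a compact set form a relatively compact set. This set is closed by a diagonal argument. This proves Theorem~\ref{thm:main}.

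\subsection{Proof of Theorem~\ref{thm:converse}}

If $\calX$ is Clarke regular, so is $\calX\times\bbR^{m+1}$. Treat time as a state and apply Cornet's theorem: the projection of a continuous vector field onto a closed Clarke regular set has local Carath\'eodory solutions~\cite{cornet,irregular}.

For both counterexamples, take $x_0=0$ and call $[2^{-k-1},2^{-k}]$ \emph{stage $k$}. The controller will have a non-decreasing state $z$ with $z(0)=0$. Along any solution, it will obey two rules in every sufficiently early stage.
\begin{itemize}
\item[(R1)] If $z=0$ at the start of the stage, then $z>0$ at its end.
\item[(R2)] If $z>0$ at the start, then $z$ is constant on the stage.
\end{itemize}
These rules are contradictory. Together they give $z(2^{-k})>0$ for all large $k$. By (R2), these values are then all equal, although $z(t)\to0$ as $t\to0$. So no solution can exist.

A \emph{pulse of mass $\mu$} is a smooth function with integral $\mu$ that is positive inside a given interval and zero outside. All pulses are rescalings of one fixed function. Within a stage, they occupy consecutive intervals of equal length.

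\emph{Creases.} For $y\in\Sigma$, let $\gamma_i(y,s)$ be the unit-speed geodesic of $M_i$ that leaves $y$ along the inward conormal, extended smoothly to $s<0$. Let $c$ range over a complement of $T_0\Sigma\oplus\bbR e_1\oplus\bbR e_2$. The map
\[
(y,s_1,s_2,c)\mapsto\gamma_1(y,s_1)+\gamma_2(y,s_2)-y+c
\]
is a local diffeomorphism, so it defines smooth functions $s_1,s_2$ near $0$. The function $s_i$ vanishes on the other sheet. On $M_i$ it is the geodesic distance to $\Sigma$, so its gradient along $M_i$ is a unit vector.

Let $f=\alpha_1\nabla s_1+\alpha_2\nabla s_2$. On $\Sigma$, the tangent cone of $\calX$ is $T\Sigma+(\bbR_+e_1\cup\bbR_+e_2)$, and $\langle f,e_i\rangle=\alpha_i$. Along a Carath\'eodory solution we have $s_1s_2=0$ and, almost everywhere,
\begin{itemize}
\item $\dot s_i=\alpha_i$ if $s_i>0$, and $\dot s_i=0$ if $s_i=0$,
\item $\alpha_1\le0$ and $\alpha_2\le0$ if $s_1=s_2=0$.
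\end{itemize}

In stage $k\ge1$, place three pulses of masses $\mu_k$, $\mu_k$ and $3\mu_k$, where $\mu_k:=\exp(-k^2)$. Let $\phi_1,\phi_2,\phi_3$ be the sums of all first, second and third pulses. These functions are $C^\infty$ on $\bbR$. The controller is
\[
\alpha_1=\phi_1z-\phi_3,\qquad\alpha_2=\phi_2-\phi_3,\qquad\dot z=s_2 ,
\]
cut off away from $(x,z,t)=0$.

For small $t$ we have $0\le z\le1$. Hence $s_i\le\sum_{j\ge k}\mu_j\le2\mu_k$ during stage $k$. The third pulse therefore returns the state to $\Sigma$, and every early stage starts with $s_1=s_2=0$.

If $z=0$ at the start, the first pulse has no effect. During the second pulse, $s_1$ stays zero and the state cannot remain on $\Sigma$. So $s_2$, and with it $z$, becomes positive. This is (R1).

If $z>0$ at the start, the first pulse makes $s_1$ positive, and the second leaves $s_1$ unchanged. So $s_2=0$ throughout the stage. This is (R2), and part (b) follows.

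\emph{Lipschitz domains.} Since $\calX$ is not regular at $0$, there are $y_j\to0$ and $\nu_j\in N^P_\calX(y_j)\cap\bbB$ with $\nu_j\to\nu\notin\hat N_\calX(0)$. Since $\calX$ is a Lipschitz epigraph near $0$, there are $e\in\bbR^n$ and $r_0>0$ with
\begin{equation}\label{eq:epi}
y+r(e+2\bbB)\subset\calX\quad\text{for } y\in\calX\cap r_0\bbB,\ 0\le r\le r_0 .
\end{equation}

Let $\phi$ be a pulse. By~\eqref{eq:cone}, a solution cannot rest at $0$ under $f=\phi\nu$. On the other hand, a solution that is at $y_j$ stays there under $f=\phi\nu_j$. Indeed,~\eqref{eq:cone} gives $\|\dot x\|^2=\phi\langle\nu_j,\dot x\rangle$. Let $\mu$ be the integral of $\phi$ since an instant at which $x=y_j$. By the Cauchy--Schwarz and proximal inequalities,
\[
\|x-y_j\|^2\le\mu\langle\nu_j,x-y_j\rangle\le\mu\kappa_j\|x-y_j\|^2 .
\]
So $x=y_j$ as long as $\mu\kappa_j<1$, and the argument can be repeated.

We would like to test the pair $(0,\nu)$ when $z=0$ and a pair $(y_j,\nu_j)$ when $z>0$. To depend continuously on $z$, we use two tests. Fix a small scale $\rho>0$. For $i=0,1$, choose continuous maps
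\[
y^i:\bbR\to\calX\cap\tfrac\rho2\bbB,\qquad\nu^i:\bbR\to\bbB
\]
such that $(y^i,\nu^i)$ equals $(0,\nu)$ for $z\le0$, is constant for $z\ge1$, and equals $(y_{j+j_0},\nu_{j+j_0})$ on $[2^{-j-1},2^{-j}]$ for every $j\ge0$ with the parity of $i$. This is possible for large $j_0$, because points of a Lipschitz epigraph near $0$ can be joined by short paths in it. For every $z>0$, at least one of the two maps takes a value of the form $(y_j,\nu_j)$.

Let $\sigma(y):=y/\max\{\|y\|^{1/2},\|y\|\}$ and $\sigma(0):=0$. Under a pulse of mass $3\sqrt\rho$, the equation $\dot y=-\phi\sigma(y)$ moves every $y\in2\rho\bbB$ along a segment to $0$.

The controller has the states $q_0$, $q_1$ and $z$. A stage of scale $\rho$ performs step 1, then steps 2--5 for $i=0$, then steps 2--5 for $i=1$, and finally step 6. Each step has its own pulse $\phi$, and components that are not listed are zero.
\begin{enumerate}
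\item Mass $3\sqrt\rho$: $\dot q_0=-\phi\sigma(q_0)$ and $\dot q_1=-\phi\sigma(q_1)$.
\item Mass $\rho$: $f=\phi e$.
\item Mass $3\sqrt\rho$: $f=-\phi\sigma(x-y^i(z)-\rho e)$.
\item Mass $\rho$: $f=-\phi e$.
\item Mass $\rho/2$: $f=\phi\nu^i(z)$ and $\dot q_i=\phi\min\{\|x-y^i(z)\|,1\}$.
\item Mass $\rho$: $\dot z=\phi\min\{|q_0|,|q_1|,1\}$.
\end{enumerate}

Suppose that $\|x\|,|q_0|,|q_1|\le\rho$ at the start. Step 1 clears both registers $q_i$. By~\eqref{eq:epi}, the vector $e$ is tangent to $\calX$ near $0$, so step 2 translates $x$ into the ball $\rho e+\rho\bbB$. This ball lies in the interior of $\calX$, and step 3 moves $x$ within it to $y^i(z)+\rho e$. Step 4 lowers $x$ through interior points to $y^i(z)$. After step 5, we have $q_i=0$ if and only if $x$ did not move during that step. Moreover $\|x\|\le\rho$ again, because $\|\dot x\|\le\|f\|$.

If $z=0$, both registers end up positive. If $z>0$, at least one of them is zero. Step 6 thus yields (R1) and (R2).

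It remains to choose the scales. Whatever its starting point, the full state travels at most $C_0\sqrt\rho$ in a stage of scale $\rho$, where $C_0$ depends only on $e$. Give stage $k$ a small scale $\rho_k$, decreasing so fast that
\[
C_0\sum\nolimits_{j>k}\sqrt{\rho_j}\le\rho_k,\qquad 2^k\sqrt{\rho_k}\to0 .
\]
The first condition provides the bounds assumed at the start of each stage. The second makes the controller, extended by zero outside the stages, bounded and continuous. This proves part (a).

\section{Application to Power Systems}\label{sec:power}

We return to the two-bus model of~\cite{source}, in which a generator and a load $p^{\rm L}(t)$ are connected to an infinite bus. The state $(p^{\rm G},q^{\rm G},v,\theta)$, with $|\theta|\le\pi$, satisfies
\[
p^{\rm G}=p^{\rm L}(t)+v\sin\theta,\qquad q^{\rm G}=v^2-v\cos\theta .
\]
The voltage regulator imposes one of three regimes:
\begin{align*}
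v=1,&\quad\underline q\le q^{\rm G}\le\overline q,\\
v\le1,&\quad q^{\rm G}=\overline q,\\
v\ge1,&\quad q^{\rm G}=\underline q .
\end{align*}

Let $\underline q<0<\overline q<1$, and first keep the load constant. Consider the point $x_*$ with $v=1$, $q^{\rm G}=\overline q$ and $\theta=\arccos(1-\overline q)$. Near $x_*$, the domain consists of two smooth arcs. Along one, $q^{\rm G}$ decreases with $v$ fixed. Along the other, $v$ decreases with $q^{\rm G}$ fixed. Their unit tangents $e_1,e_2$ are linearly independent, so $x_*$ is a crease.

The solution concepts differ at this point. If $f$ is constant with $\langle f,e_1\rangle=0<\langle f,e_2\rangle$, then resting at $x_*$ is a Krasovskii solution, although the projected velocity points into saturation. More seriously, Theorem~\ref{thm:converse}(b) gives a smooth controller with one integrator for which the closed loop has Krasovskii solutions from $x_*$, but no Carath\'eodory solution. Both regimes satisfy the rank condition of~\cite{source} at $x_*$, so this failure is not caused by a singular Jacobian.

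Now let $p^{\rm L}$ be any Lipschitz signal. Then $\calX(t)$ is a translate of a fixed closed definable set, so it is forward Lipschitz and tame. Theorem~\ref{thm:main} applies, also after controller states are appended, and an arbitrarily small dither removes both defects.

The same reasoning covers general networks. In rectangular voltage coordinates, the AC power flow equations, reactive power limits, saturated droop curves and deadbands define a semialgebraic set at each instant, whatever the load and generation profiles. By Proposition~\ref{prop:semialg}, tameness is then automatic. Whenever the domain meets the hypotheses of~\cite{source}, the dithered closed loop almost surely obeys the projection rule itself, and so does every limit of its sampled implementation.

\section{Conclusion}
On tame forward Lipschitz domains, Krasovskii regularization adds no solutions once the vector field is perturbed by a small random signal. Carath\'eodory solutions then exist from all initial conditions, even for rough data. Without a perturbation, existence cannot be guaranteed on any irregular Lipschitz domain or at any crease, including the one created by a reactive power limit.

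Two questions are left open. Our dither acts on all coordinates of the vector field, and it would be useful to know when fewer channels, or the fluctuations of the loads alone, suffice. Also, we have characterized existence under all continuous controllers only among Lipschitz domains, and not among all closed sets.

\appendix

\subsection{Proof of Proposition~\ref{prop:dither}}

Fix a chart and consider the definable set $\{(q,b,u) \,|\, u\in Z(q,b)\}$ from Lemma~\ref{lem:thin}. Decompose it into $C^{n+2}$ cells, with the coordinates in the order written. The fibers in $u$ have dimension less than $n$. So on each cell, some $u_i$ is a $C^{n+2}$ function of $(q,b,u_1,\dots,u_{i-1})$. After covering the cell by countably many pieces, we may take this function to be defined on the whole space and compactly supported.

Substitute $q=(x,a(t))$, $b=\dot a(t)$ and $u=f(x,t)+\xi(t)$, with $\dot a:=0$ where the derivative does not exist. By Lemma~\ref{lem:thin}, at every good time at which~\eqref{eq:gap} fails, one of countably many equations
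\begin{equation}\label{eq:graph}
\xi_i(t)=\Psi\big(x(t),t,\xi_1(t),\dots,\xi_{i-1}(t)\big)
\end{equation}
holds. Each $\Psi$ is measurable in $t$ and uniformly Lipschitz in its other arguments. It depends neither on the curve nor on $\xi$. By Lemma~\ref{lem:good}, it suffices to treat one equation.

\emph{Case (A).} The curve may depend on the whole noise path, so we need an estimate that is uniform over curves. Condition on the $\beta_j$ with $j\ne i$. The right side of~\eqref{eq:graph} becomes $\Phi(x(t),t)$, where $\Phi$ is deterministic and $\ell$-Lipschitz in $x$ for some $\ell$.

Fix an integer $R$ and let $\delta=2^{-j}$. For each dyadic interval $J\subset[0,R]$ of length $\delta$ and each $y\in\delta\bbZ^n\cap[-R,R]^n$, let $\tau(J,y)$ be the measure of the set of $t\in J$ with
\[
|\beta_i(t)|\le R,\qquad|\xi_i(t)-\Phi(y,t)|\le2\ell\delta^{3/4}.
\]
These conditions confine $\beta_i(t)$ to a deterministic interval of length at most $C_1\delta^{3/4}$, where $C_1$ depends only on $R$, $\ell$ and $\epsilon$. The Brownian transition density over time $s$ is at most $(2\pi s)^{-1/2}$. Expand $\tau(J,y)^k$ as an integral over ordered times and apply the Markov property. This gives
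\[
\mathbb E\,\tau(J,y)^k\le k!\Big(\int_0^\delta\frac{C_1\delta^{3/4}}{\sqrt{2\pi s}}\,ds\Big)^k\le k!\,(C_1\delta^{5/4})^k .
\]
With $k=8(n+2)$, the probability that $\tau(J,y)>\delta^{9/8}$ is $O(\delta^{n+2})$. There are $O(\delta^{-n-1})$ pairs $(J,y)$. By the Borel--Cantelli lemma, almost surely for every $R$, all pairs satisfy $\tau(J,y)\le\delta^{9/8}$ once $j$ is large.

Fix such a realization and any absolutely continuous curve $x$, extended by constants. Let $V$ be its length. Choose $R$ so that $t$, $\|x(t)\|$ and $|\beta_i(t)|$ are at most $R$ on its original interval.

The intervals $J$ on which $x$ oscillates by more than $\delta^{3/4}$ have total length at most $V\delta^{1/4}$. For small $\delta$, on every other interval $x$ stays within $2\delta^{3/4}$ of one grid point $y$. Hence~\eqref{eq:graph} holds on a set of measure at most $V\delta^{1/4}+R\delta^{1/8}$. Let $j\to\infty$.

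\emph{Case (B).} Now $\Psi$ is $C^{n+2}$, and we also use the dynamics. At a good time, let $(e,0)\in T_pM$. Apply Lemma~\ref{lem:transport} with $a'=a''=a(t)$. It shows that every proximal normal $\nu'$ to $\calX(t)$ at a point close enough to $x(t)$ satisfies $|\langle\nu',e\rangle|\le\eta\|\nu'\|$. So all limiting normals at $x(t)$ are orthogonal to $e$.

If~\eqref{eq:gap} fails at $t$, then $\dot x(t)$ is therefore the orthogonal projection of $f+\xi$ onto the affine space $\{v \,|\, (v,\dot a(t))\in T_pM\}$. This projection is a $C^{n+2}$ function of its data wherever $M\to\bbR^m$ is a submersion. After another countable covering, we may thus supplement~\eqref{eq:graph} by
\begin{equation}\label{eq:slide}
\dot x(t)=F(x(t),t,\xi(t)),
\end{equation}
where $F$ is a fixed, globally defined $C^{n+2}$ map.

Suppose that, for a polynomial $\xi$, some curve satisfies~\eqref{eq:graph} and~\eqref{eq:slide} on a set of times that is not null. Functions that agree on a set have equal derivatives at its non-isolated points, wherever both derivatives exist. We can therefore differentiate~\eqref{eq:graph} $n+1$ times, each time substituting~\eqref{eq:slide} and discarding countably many instants.

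Solving recursively, we find that at some time $t$ the $n+2$ numbers
\[
\xi_i(t),\ \dot\xi_i(t),\ \dots,\ \xi_i^{(n+1)}(t)
\]
are fixed $C^1$ functions of $x(t)$, of $t$, and of the derivatives of orders $0,\dots,n+1$ of the other $n-1$ components of $\xi$. The polynomial $\xi$ is determined by its derivatives at $t$. Its coefficient vector in $\bbR^{n(n+2)}$ thus lies in a fixed $C^1$ image of a space of dimension
\[
n+1+(n-1)(n+2)=n(n+2)-1 .
\]
Such an image is a null set, which completes the proof. \hfill$\square$

\end{document}
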